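# Continuous variable selection with at most n variables: beyond the logarithmic barrier of the Lasso

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the noiseless linear model with $n$ observations and $p>n$ predictors, we study the estimators that share three features with the Lasso: they fit the data exactly, they are continuous in the response, and they select at most $n$ variables. With fixed weights, the Lasso needs $n\ge\log_2(2p)$ on every design to recover all 2-sparse vectors. We show that the three features do not impose this barrier. For each $s\ge2$, we construct designs with arbitrarily large $p$ and $n\le cs^6\sqrt{\log p}$ on which such an estimator recovers all $s$-sparse vectors. Thus, for fixed $s$, centrally symmetric $s$-neighborly fans in $\mathbb R^n$ can have $\exp(c_sn^2)$ rays, whereas the corresponding polytopes have at most $2^n$ vertices. The designs are specially built, and no quantitative noise bound is claimed. In contrast, if $p\ge2n\ge4$ and all maximal minors of the design are positive, every such estimator fails on some signal with at most two nonzero coefficients.

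**RÉSUMÉ.** Dans le modèle linéaire sans bruit, nous étudions les estimateurs continus qui interpolent les données avec au plus $n$ variables. Sur des matrices bien choisies, $n\le cs^6\sqrt{\log p}$ observations suffisent pour retrouver tous les vecteurs à $s$ composantes non nulles. Si $p\ge2n\ge4$ et si tous les mineurs maximaux sont positifs, ces estimateurs échouent dès que $s=2$.

**KEYWORDS:** Variable selection, continuity, Lasso, LLA and MLLQA algorithms, neighborly fans.

**MOTS-CLÉS :** Sélection de variables, continuité, Lasso, algorithmes LLA et MLLQA, éventails simpliciaux.

## 1. Introduction

In spectrometry and gene expression studies, the number $p$ of predictors far exceeds the sample size $n$. One then assumes that the coefficient vector is $s$-sparse, meaning that it has at most $s$ nonzero entries. Best subset selection uses this assumption fully, but it jumps when the data move slightly. Fan and Li [3] therefore listed continuity, along with sparsity and unbiasedness, among the requirements for a good procedure.

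The Lasso [14] is continuous and sparse, and the SCAD penalty [3] reduces its bias. SCAD estimates are computed by local quadratic approximation [3, 5] or by local linear approximation (LLA) [16]. An LLA step is a weighted Lasso, so its basic solutions contain at most $n$ variables. This ceiling was one motivation for the elastic net [15]. It also led Sidi Zakari, Mkhadri and N'Guessan [13] to mix the two approximations in their MLLQA algorithm. Yet the true model has far fewer than $n$ variables, so it is not clear what the ceiling costs. Does a continuous procedure that respects it necessarily share the limitations of the Lasso?

Without noise, this is a geometric question. Donoho [2] showed that the Lasso recovers all $s$-sparse vectors exactly when the columns and their negatives form an $s$-neighborly centrally symmetric polytope. Linial and Novik [9] determined the optimal order of neighborliness, and proved that such a polytope has at most $2^n$ vertices when $s\ge2$. Abstract simplicial spheres obey no such bound, by work of Jockusch [7] and of Novik and Zheng [10], but an abstract sphere does not provide an estimator. The relevant objects lie between the two: they are complete simplicial fans, or star-shaped spheres. Pfeifle [11] ruled out maximal neighborliness for symmetric fans with $2n+4$ rays in most dimensions. To our knowledge, no fan was known to exceed the exponential bound for polytopes.

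In this paper, we construct such fans. They give continuous estimators that fit the data with at most $n$ variables and recover all $s$-sparse vectors, on suitable designs, from $O(s^6\sqrt{\log p})$ noiseless observations. If recovery is waived for at most $p^\varepsilon$ of the columns, the sample size can be made independent of $p$. We also show that the ceiling is a real obstacle on designs with positive maximal minors and $p\ge2n$. There it prevents the continuous recovery of 2-sparse signals. One MLLQA step, suitably started and tuned, is continuous and recovers strong sparse signals on these designs.

The construction adds columns one at a time, in the spirit of the sewing method [12, 7, 10]. It also uses perfect hashing [4], the polytopes of [9], and a median device related to the star-shaped realization of Bier spheres [6]. The new ingredient is a rule that keeps every insertion geometrically feasible without increasing the dimension.

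Section 2 describes the estimators and their link with fans. Section 3 gives the construction. Section 4 derives the recovery results, and Section 5 concludes.

## 2. Lasso-type estimators and fans

In this Section, we fix the model and recall the geometric facts that we use.

### 2.1. Penalized estimators without noise

Let $y=X\beta$, where $X$ has rank $n$ and columns $x_1,\dots,x_p\in\mathbb R^n$. The noiseless form of the weighted Lasso is

$$\min\Big\{\sum_j\omega_j|\beta_j| : X\beta=y\Big\}.\tag{1}$$

Let $J_\lambda$ be the SCAD penalty. Its derivative is continuous and nonnegative on $[0,\infty)$, equals $\lambda$ at $0$, and vanishes on $[a\lambda,\infty)$. Given an initial estimate $\beta^{(0)}=\beta^{(0)}(y)$, the LLA step solves (1) with $\omega_j=J'_\lambda(|\beta^{(0)}_j|)$. With the same weights and $\tau_0>0$, the noiseless form of the MLLQA step [13] is

$$\min\Big\{\sum_j\omega_j|\beta_j|+\frac12\sum_j\frac{\omega_j+\tau_0}{|\beta_j^{(0)}|+\tau_0}\beta_j^2 : X\beta=y\Big\}.\tag{2}$$

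**Definition 2.1.** A *selector* is a continuous map $\hat\beta:\mathbb R^n\to\mathbb R^p$ such that, for every $y$, we have $X\hat\beta(y)=y$ and $\hat\beta(y)$ has at most $n$ nonzero entries. It is *$s$-exact on a set $\mathcal A$* of columns if $\hat\beta(X\beta)=\beta$ for every $s$-sparse $\beta$ supported in $\mathcal A$. We omit $\mathcal A$ when it contains all columns.

### 2.2. Fans

A *signed set* is a set of elements $\pm j$ with distinct indices. We identify $\pm j$ with $\pm x_j$ when convenient. Let $\Delta$ be a family of signed sets, called *faces*, that is closed under taking subsets. Let $|\Delta|\subset\mathbb R^p$ be the set of vectors whose signed support is a face.

We call $\Delta$ a *fan on $X$* if $X$ maps $|\Delta|$ bijectively onto $\mathbb R^n$. It is *symmetric* if $\Delta=-\Delta$. The maximal faces, or *facets*, are then bases of $\mathbb R^n$. A face of size $n-1$, or *wall*, belongs to exactly two facets, which lie on opposite sides of it.

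The inverse of this bijection is linear on each of finitely many closed cones, so it is a selector. This selector is $s$-exact precisely when all signed sets of size at most $s$ are faces. The fan is then called *$s$-neighborly*.

We use two known facts.

**(F1) Pulling [1].** Suppose that the points $\pm x_j$ are distinct and lie on the boundary of their convex hull $Q$. Among the solutions of $X\beta=y$ with minimal $\ell_1$ norm, choose the one with lexicographically largest $(|\beta_1|,\dots,|\beta_p|)$. The resulting signed supports form a symmetric fan, which triangulates the faces of $Q$.

**(F2) Neighborly polytopes [9].** There is an absolute constant $c_0$ with the following property. For $s\ge1$ and $q\ge2$, there are vectors $\xi_1,\dots,\xi_q$ spanning $\mathbb R^r$, with $r\le c_0s\log q$, such that every signed set $S$ of size at most $s$ has a *certificate*. This is a vector $\pi$ with $\langle\pi,\sigma\xi_i\rangle=1$ for $\sigma i\in S$ and $|\langle\pi,\xi_i\rangle|<1$ at all other indices.

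## 3. A sequential construction of neighborly fans

In this Section, we build an initial fan with few columns and insert many further columns into it. The space contains $s$ zones, and later columns grow faster from one zone to the next. Among $s$ inserted columns, the $k$-th can then be identified in zone $k$.

### 3.1. Insertion of one column

Given a set $T$ of facets, a *boundary wall* of $T$ is a wall that belongs to exactly one facet of $T$.

**Lemma 3.1.** *Let $\Delta$ be a symmetric fan on $X$, let $v\in\mathbb R^n$, and let $T$ be a nonempty set of facets disjoint from $-T$. Suppose that, for every boundary wall $F\setminus\{\rho\}$ with $F\in T$, the coefficient of $\rho$ in the expansion of $v$ in the basis $F$ is positive. Then the following are the facets of a symmetric fan on $(X,v)$:*

- *the facets of $\Delta$ outside $T\cup-T$;*
- *the sets $\pm(W\cup\{v\})$, where $W$ is a boundary wall of $T$.*

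**Proof of Lemma 3.1.** Let $Y$ be the union of the closed cones spanned by the facets in $T$, and $Z$ the union for the other facets. Then $Y\cap Z$ is the union of the cones spanned by the boundary walls. It therefore contains no segment parallel to $v$.

A generic line with direction $v$ changes cone only through walls. By hypothesis, it never passes from $Y$ to $Z$. Taking closures gives $Y+\mathbb R_+v\subset Y$ and $Z-\mathbb R_+v\subset Z$. In particular $v\in Y$. Moreover $v\notin Z$, since otherwise $[0,v]\subset Y\cap Z$. Similarly, $-v\notin Y$.

Consequently, every line with direction $v$ meets $Y\cap Z$ in exactly one point. The points outside $Z$ are precisely the points $b+tv$ with $b\in Y\cap Z$ and $t>0$, and this representation is unique. The symmetric statement holds outside $-Z$. These two regions are disjoint, because $-Y\subset Z$. The remaining region $Z\cap-Z$ is the union of the cones of the retained old faces. Hence every point has exactly one representation in the new complex. ■

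### 3.2. The initial fan

Fix integers $s\ge2$, $N\ge2$ and $m\ge s^4$, and put

$$K=\Big\lfloor\frac{2(s+1)\log(N+1)}{\log m}\Big\rfloor+1.$$

There are maps $h_1,\dots,h_K:\{1,\dots,N+1\}\to\{1,\dots,m\}$ such that every set of at most $s+1$ indices is mapped injectively by one of them. Indeed, a random map fails on a given set with probability at most $s^2/m\le m^{-1/2}$, and $(N+1)^{s+1}m^{-K/2}<1$.

Choose $u_1,\dots,u_m\in\mathbb R^{s+1}$, any $s+1$ of which are independent. Choose open simplicial cones $B_\alpha\ni u_\alpha$ so narrow that any $s+1$ vectors taken from distinct cones are still independent. Put $E=(\mathbb R^{s+1})^K$. For $j\le N+1$ and a nonempty signed set $S$ of such indices, define

$$w_j=(u_{h_1(j)},\dots,u_{h_K(j)}),\qquad O(S)=\prod_{\delta=1}^K\ \sum_{\sigma j\in S}\sigma B_{h_\delta(j)}.$$

Each $O(S)$ is an open convex cone in $E$. We write $O(\sigma j)$ when $S=\{\sigma j\}$. The $s$ factors of $E^s$ are called *zones*.

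**Lemma 3.2.**

*(a) If $S\subset S'$, then $O(S)\subset O(S')$. In particular, $\sigma w_j\in O(S)$ whenever $\sigma j\in S$.*

*(b) If $|S|\le s$ and $\tau i\notin S$, then $O(S)\cap O(\tau i)=\emptyset$.*

*(c) There is a symmetric fan in $E$, whose facets we call cells, such that the interior of the cone of each cell is either contained in $O(S)$ or disjoint from it, for every $S$. The choices of one cell in each zone are the facets of a simplicial polytope $P\subset E^s$. Its vertices are $\pm z_1,\dots,\pm z_q$, with*

$$q\le sK\,(m(s+1))^{s^2}.\tag{3}$$

**Proof of Lemma 3.2.** (a) If $z\in O(S)$, then $z-t\sigma w_j\in O(S)$ for small $t>0$. Thus $z\in O(S)+O(\sigma j)$.

(b) Otherwise $0\in O(S\cup\{-\tau i\})$. Some $h_\delta$ is injective on the indices of this signed set. In factor $\delta$, a sum of independent vectors would then vanish.

(c) In $\mathbb R^{s+1}$, take all hyperplanes $\{\ell=0\}$ spanned by $s$ of the $m(s+1)$ generators of the cones $B_\alpha$. They include the facet hyperplanes of every signed sum of these cones. Their arrangement has at most $(m(s+1))^{s^2}$ lines, and it is the fan over the faces of the polytope $\{z:\sum_\ell|\ell(z)|\le1\}$.

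Rescale the antipodal pairs of vertices slightly and generically. The polytope becomes simplicial, and its fan is refined. Let $P$ be the convex hull of $sK$ copies of this polytope, placed in the factors of $E^s$. ■

We say that a cell *lies in* a set if the interior of its cone does.

A *block* is the space $E^s\times\mathbb R^r\times\mathbb R^s$, with coordinates $(y,y',\gamma)$. It has three kinds of columns:

- the *switches* $g_k=(0,0,e_k)$, for $k\le s$;
- the *absorbers* $(0,\pm\eta e_i,e_k)$, for $i\le r$ and $k\le s$;
- the *carriers* $(z_i,\xi_i,0)$, for $i\le q$.

We use two variants. In variant I, the vectors $\xi_i$ come from (F2), and $\eta>0$ satisfies $\eta\|\pi\|_\infty<1$ for one fixed certificate of each signed set of size at most $s$. In variant II, $r=\eta=1$ and all $\xi_i=0$.

We equip the block with the fan (F1), listing $g_1,\dots,g_s$ first and in this order. We identify each signed carrier with the corresponding vertex of $P$.

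**Lemma 3.3.**

*(a) A facet containing a switch consists of one cell in each zone, together with some switches and absorbers. Replacing these cells by any others gives a facet again. In such a facet, the coefficient of a carrier is its coefficient in the expansion of $y$ in the cells.*

*(b) In a facet containing $\sigma g_k$, the coefficient of $\sigma g_k$ is $\sigma\gamma_k$ plus a linear form in $(y,y',\gamma_{k+1},\dots,\gamma_s)$.*

*(c) For any signs $\sigma_k$, some facet contains $\sigma_1g_1,\dots,\sigma_sg_s$.*

*(d) Some facet contains no switch. In variant I, every signed set of at most $s$ carriers is contained in such a facet.*

**Proof of Lemma 3.3.** Let $Q$ be the convex hull of the signed columns. Let the functional $(\pi,\pi',\pi'')$ be at most $1$ on $Q$ and equal to $1$ at $\sigma g_k$. The absorbers give $|\pi''_k|+\eta\|\pi'\|_\infty\le1$, so $\pi'=0$. The facets of $Q$ that contain a switch therefore correspond to a facet of $P$ and a sign vector $\pi''=(\sigma_1,\dots,\sigma_s)$. The cone over such a facet is the direct sum of the simplicial cone of its carriers and the cone

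$$\{(0,y',\gamma):\ \sigma_k\gamma_k\ge0\ \text{for all }k,\quad\|y'\|_1\le\eta\|\gamma\|_1\}.$$

The lexicographic rule acts only on the second summand. This proves (a).

Let $\xi(y)$ be the $\mathbb R^r$-component of the combination of carriers that represents $y$ in the fan of $P$. Put $D=\|y'-\xi(y)\|_1/\eta$. Maximizing the switch coefficients in turn gives to $\sigma_kg_k$ the coefficient

$$\min\Big\{|\gamma_k|,\ \Big(\sum_{i\ge k}|\gamma_i|-D\Big)_+\Big\}.$$

Evaluating this expression on a small open subset of the cone of a facet proves (b). Taking all $|\gamma_k|>D$ proves (c).

A point with $\gamma=0$ and $y'\ne\xi(y)$ lies in the cone of no facet containing a switch. Such points are dense in $\{\gamma=0\}$, so the switch-free facets cover this subspace. In variant I, the functional $(0,\pi,0)$ built from a certificate exposes exactly the prescribed signed carriers, which thus form a face. Their sum has $\gamma=0$, and (d) follows. ■

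The initial fan $\Delta_0$ is the product of $C=2s^2+1$ blocks. Its facets are obtained by choosing one facet in each block.

### 3.3. The insertion procedure

For $j=1,\dots,N$, define a column $v_j$ whose components are the same in every block:

$$y=(\Lambda^{lj}w_j)_{l=1}^s,\qquad y'=0,\qquad\gamma_k=R^{s+1-k}\Lambda^{kj}.\tag{4}$$

The large constants $\Lambda$ and $R$ are chosen below. The index $N+1$ serves only as a placeholder.

For $1\le k\le s$, put $C_k=C-s(s+1-k)$, so that $C/2<C_k\le C-s$. Let $U_k(\sigma j)$ be the union of the cones $O(S)$ over all signed sets $S$ that contain $\sigma j$, have smallest index $j$, and have size at most $s+1-k$. By Lemma 3.2(a),

$$O(\sigma j)\subset U_k(\sigma j)\subset U_{k'}(\tau i)\qquad\text{for }i<j,\ k'<k,\ \tau=\pm.\tag{5}$$

A face $F$ of $\Delta_0$ *admits $\sigma j$ at level $k$* if the following two conditions hold.

**(A.1)** $F$ contains $\sigma g_k$ in at least $C-s$ blocks.

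**(A.2)** For each $l\ge k$, in at least $C_k$ of these blocks, $F$ contains a cell of zone $l$ that lies in $O(\sigma j)$ if $l=k$, and in $U_k(\sigma j)$ if $l>k$.

This property passes to larger faces. For a set that also contains inserted columns, it refers to the part lying in $\Delta_0$.

The procedure is as follows. Let $T_j$ be the set of facets of $\Delta_{j-1}$ that admit $+j$ at some level. Obtain $\Delta_j$ by applying Lemma 3.1 to $T_j$ and $v_j$.

**Theorem 3.4.** *For suitable $\Lambda$ and $R$, all $N$ insertions satisfy the hypotheses of Lemma 3.1. The fan $\Delta_N$ is $s$-exact on the inserted columns. In variant I, it is $s$-exact on the union of the inserted columns and the carriers.*

The proof uses two lemmas.

**Lemma 3.5.** *Suppose that a face $F$ of $\Delta_0$ admits $\sigma j$ at level $k$. Then:*

*(a) $F$ does not admit $-\sigma j$ at any level.*

*(b) For $i<j$, $F$ admits neither $+i$ nor $-i$ at any level $k'\ge k$.*

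*(c) For $i<j$ and $k'<k$, $F$ admits $\tau i$ at level $k'$ as soon as the corresponding condition (A.1) holds and (A.2) holds in the zones $k'\le l<k$.*

**Proof of Lemma 3.5.** Suppose that $F$ admits $\tau i$ at a level $k'\ge k$. Two majorities of blocks intersect, and a block with a switch has at most one cell per zone. So some cell of zone $k'$ lies in both $U_k(\sigma j)$ and $O(\tau i)$. This contradicts Lemma 3.2(b) when $i<j$ or $\tau i=-\sigma j$. We obtain (b), and also (a), after exchanging the two signs if necessary.

For (c), fix $l\ge k$. At least $C_k$ blocks have a cell of zone $l$ in $U_k(\sigma j)$. At most $s$ of them lack $\tau g_{k'}$. Since $C_k-s\ge C_{k'}$, the inclusion (5) gives (A.2) in zone $l$. ■

Let $\bar F$ be a facet of $\Delta_0$. We call $\rho\in\bar F$ *marked* in the following two cases, and give it a level and numbers $c(\rho,j)$.

- If $\rho=\sigma g_k$, its level is $k$ and $c(\rho,j)=\sigma$.
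- If $\rho$ is a carrier in a block where $\bar F$ has a switch, its level is its zone. Then $c(\rho,j)$ is the coefficient of $\rho$ in the expansion of $w_j$ in its cell.

A sequence $(\rho_\nu,\sigma_\nu j_\nu)_{\nu\le t}$ with marked $\rho_\nu\in\bar F$ is *regular* if the levels of the $\rho_\nu$ increase strictly, $j_1<\dots<j_t\le N$, and $\sigma_\nu c(\rho_\nu,j_\nu)>0$ for all $\nu$.

**Lemma 3.6.** *One can choose $\Lambda$ and $R$ so that, for every $\bar F$ and every regular sequence, replacing each $\rho_\nu$ by $\sigma_\nu v_{j_\nu}$ gives a basis with the same orientation as $\bar F$.*

**Proof of Lemma 3.6.** The ratio of the two determinants is $\det A$, where $A_{\mu\nu}$ is the coefficient of $\rho_\mu$ in the expansion of $\sigma_\nu v_{j_\nu}$ in $\bar F$. Let $l_\mu$ be the level of $\rho_\mu$. When $\rho_\mu$ is a switch, divide row $\mu$ by $R^{s+1-l_\mu}$. By (4) and Lemma 3.3(a,b), the entries then converge, as $R\to\infty$, to

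$$\Lambda^{l_\mu j_\nu}\,\sigma_\nu c(\rho_\mu,j_\nu).$$

By the rearrangement inequality, the diagonal term has strictly the highest degree in $\Lambda$ in the limiting determinant. Its coefficient is positive. There are finitely many regular sequences, and they depend on neither $\Lambda$ nor $R$. It suffices to take $\Lambda$ large, and then $R$ large. ■

**Proof of Theorem 3.4.** Fix $\Lambda$ and $R$ as in Lemma 3.6. We prove by induction that $\Delta_j$ is a symmetric fan with the following property.

**(H)** Each facet is obtained from a facet $\bar F$ of $\Delta_0$ by the replacements of a regular sequence, possibly empty, with indices at most $j$. Moreover, writing $F_\nu=\bar F\setminus\{\rho_1,\dots,\rho_\nu\}$, for each $\nu$ there is a level $k_\nu$ at which $F_{\nu-1}$ admits $\sigma_\nu j_\nu$ and $F_\nu$ does not.

This holds for $j=0$. Assume that it holds up to $j-1$.

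*Step 1: $T_j$ is nonempty and disjoint from $-T_j$.* The set $-T_j$ consists of the facets that admit $-j$, so disjointness follows from Lemma 3.5(a).

By Lemma 3.3(a,c), some facet of $\Delta_0$ has, in every block, all positive switches, a cell of zone 1 in $O(+j)$, and its other cells in $O(+(N+1))$. By Lemma 3.2(b), it admits no $\pm i$ with $i<j$, so it survives in $\Delta_{j-1}$. It admits $+j$ at level 1.

In Steps 2 and 3, let $W=F\setminus\{\rho\}$ be a boundary wall of $T_j$, where $F$ admits $+j$ at level $k$. Write $F$ as in (H). The other facet through $W$ is not in $T_j$, so $W$ does not admit $+j$. Thus $\rho$ is either a switch $+g_k$ or a carrier in a cell counted in (A.2). In both cases, $\rho$ is marked and has level at least $k$.

*Step 2: $c(\rho,j)>0$.* This is immediate for $+g_k$. Otherwise, the cell $\kappa$ containing $\rho$ lies in one of the cones $O(S)\ni w_j$ allowed by (A.2). Let $\kappa'=(\kappa\setminus\{\rho\})\cup\{\rho'\}$ be the adjacent cell.

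If $\kappa'$ does not lie in $O(S)$, the common wall spans a supporting hyperplane of this open convex cone. Then $w_j$ lies strictly on the side of $\kappa$, which means $c(\rho,j)>0$.

Suppose instead that $\kappa'$ lies in $O(S)$. Let $\Gamma=F_t$ be the part of $F$ in $\Delta_0$, and put $\Gamma'=(\Gamma\setminus\{\rho\})\cup\{\rho'\}$. By Lemma 3.3(a), $\Gamma'$ is a face of $\Delta_0$. Both $\Gamma$ and $\Gamma'$ admit $+j$ at level $k$.

We claim that, for every $i<j$, the same sets $L$ complete $\Gamma$ and $\Gamma'$ to facets of $\Delta_i$. For $i=0$, this is Lemma 3.3(a). Assume it for $i-1$. The facets $\Gamma\cup L$ and $\Gamma'\cup L$ differ only in a carrier of a zone $l\ge k$. By Lemma 3.5(b,c), one belongs to $T_i$ if and only if the other does, and likewise for $-T_i$. Hence the retained facets through $\Gamma$ and $\Gamma'$ correspond, and so do the boundary walls through them. This proves the claim.

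It follows that $W\cup\{\rho'\}$ is a facet of $\Delta_{j-1}$. It belongs to $T_j$, contradicting the choice of $W$.

*Step 3: the insertion is feasible.* Each $F_\nu$ contains $F_t$, so it admits $+j$ at level $k$. Lemma 3.5(b) gives $k_\nu<k$. Removing $\rho_\nu$ destroys the admission of $\sigma_\nu j_\nu$ at level $k_\nu$. By Lemma 3.5(c), $\rho_\nu$ must be a switch of level $k_\nu$ or a carrier of a zone below $k$. Hence every $\rho_\nu$ has a smaller level than $\rho$.

By Step 2, appending $(\rho,+j)$ gives a regular sequence. By Lemma 3.6, the bases $F$ and $W\cup\{v_j\}$ have the same orientation. By Cramer's rule, the coefficient of $\rho$ in the expansion of $v_j$ in $F$ is positive. So Lemma 3.1 applies. The extended sequence proves (H) for $W\cup\{v_j\}$, and symmetry proves it for the opposite facet. The induction is complete.

*Step 4: exactness.* Let

$$G=G_0\cup\{\sigma_1v_{j_1},\dots,\sigma_tv_{j_t}\},\qquad j_1<\dots<j_t,\quad|G|\le s,$$

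where $G_0$ is a signed set of carriers, empty in variant II. For $t<k\le s$, put $\sigma_kj_k=+(N+1)$.

Choose $s$ blocks that together contain $G_0$. In these blocks, take switch-free facets containing its parts, using Lemma 3.3(d). In each of the other $C-s$ blocks, take a facet that contains, for every $k$, the switch $\sigma_kg_k$ and a cell of zone $k$ in $O(\sigma_kj_k)$. This defines a facet $G^{(0)}$ of $\Delta_0$. Distinguish one of these $C-s$ blocks. For $1\le k\le t$, obtain $G^{(k)}$ from $G^{(k-1)}$ by replacing the switch $\sigma_kg_k$ of that block by $\sigma_kv_{j_k}$.

We follow these sets through the insertions. By Lemma 3.2(b), they admit no $\pm i$ with $i\le N$ and $i\notin\{j_1,\dots,j_t\}$. The current facet therefore survives the insertion of any such $v_i$.

At step $j_k$, the facet $G^{(k-1)}$ admits $\sigma_kj_k$ at level $k$, by (5). Remove its distinguished switch $\sigma_kg_k$, and let $F'$ be the other facet through the resulting wall. By (H), $F'$ agrees with $G^{(0)}$ in all other blocks, since these already contain full facets. Thus $F'$ has $\sigma_kg_k$ in only $C-s-1$ blocks, and fails (A.1) at level $k$. At any other level $l$, it fails (A.2), because the relevant cells of zone $l$ lie in $O(\sigma_lj_l)$.

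The wall is therefore a boundary wall of $\sigma_kT_{j_k}$, and $G^{(k)}$ is a facet of $\Delta_{j_k}$. Finally, $G^{(t)}\supset G$ is a facet of $\Delta_N$. ■

## 4. Recovery properties of selectors

In this Section, we first derive the sample size attained by the construction. We then treat a family of designs on which no selector succeeds.

### 4.1. Well-chosen design case

**Theorem 4.1.** *There is an absolute constant $c$ such that, for every $s\ge2$:*

*(a) For every $N\ge2$, there is a design with $p\ge N$ columns and*

$$n\le c\,s^6\sqrt{\log N}$$

*rows that carries a symmetric $s$-neighborly fan, and hence an $s$-exact selector.*

*(b) For every $\varepsilon\in(0,1)$ and all sufficiently large $N$, there is a design with $N\le p\le N+N^\varepsilon$ columns and $n\le cs^7/\varepsilon$ rows that has a selector which is $s$-exact on a set of $N$ columns.*

**Proof of Theorem 4.1.** We first show how to extend exactness to one more column. Let $\Delta$ be a symmetric fan on $X$ that is $s$-exact on $\mathcal A$, and let $z\notin\mathcal A$ be a column. Choose $f_0,\dots,f_{2s}$ spanning $\mathbb R^{2s}$ and summing to zero. Replace $z$ by the $2s+1$ columns $(z/(2s+1),f_l)$, and replace every other column $x$ by $(x,0)$.

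Let $\mathcal S$ be the set of coefficient vectors that belong to $|\Delta|$ once their $2s+1$ new entries are replaced by their median. The sign of a median depends only on the signs of the entries. So $\mathcal S$ is a symmetric union of closed orthant faces.

Given $(y,y'')$, there is a unique $b\in\mathbb R^{2s+1}$ with median zero and $\sum_lb_lf_l=y''$. The new entries must be $b_l+\zeta$, where $\zeta$ is their median. Let $\bar b$ be the mean of $b$. The remaining equation asks for the representation of $y-\bar bz$ in $\Delta$, with coefficient $\zeta$ on $z$, and this is unique. Thus $\mathcal S$ defines a fan.

In an $s$-sparse vector, the new entries have median zero. The new fan is therefore $s$-exact on $\mathcal A$ together with the new columns. The cost is $2s$ rows.

(a) If $\log N<s^{10}$, then (F1) and (F2) give the result, since $s\log N\le s^6\sqrt{\log N}$.

Otherwise, use variant I with $m=\lceil\exp(\sqrt{\log N}/s)\rceil\ge s^4$. By (3) and (F2),

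$$K=O(s^2\sqrt{\log N}),\qquad\log q=O(s\sqrt{\log N}),\qquad r=O(s^2\sqrt{\log N}).$$

Theorem 3.4 gives exactness on all columns except the $Cs(1+2r)$ switches and absorbers. Apply the median construction to each of these in turn. The final fan is $s$-neighborly, and its dimension is

$$n=C\{s(s+1)K+r+s\}+2Cs^2(1+2r)=O(s^6\sqrt{\log N}).$$

(b) Use variant II with $m=\lceil N^{\varepsilon/(2s^2)}\rceil$, which is at least $s^4$ for large $N$. Then $K=O(s^3/\varepsilon)$ and $n=O(s^4K)$. By (3), the initial fan has $C(q+3s)\le N^\varepsilon$ columns for large $N$. Theorem 3.4 concludes the proof. ■

REMARK. — Adding a row and the corresponding coordinate column preserves neighborliness. For every $n\ge cs^6$, there is thus a symmetric $s$-neighborly fan in $\mathbb R^n$ with at least $\exp(n^2/(c^2s^{12}))$ rays. By [2, 9], a set of columns on which (1), with fixed positive weights, has every 2-sparse vector as its unique solution contains at most $2^{n-1}$ elements. For fixed $s$ and $\varepsilon$ and large $N$, neither part of Theorem 4.1 is attainable by such a Lasso on any design.

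### 4.2. Totally positive design case

Assume now that all $n\times n$ minors of $X$, with columns in increasing order, are positive. Examples are the polynomial design $X_{ij}=t_j^{i-1}$ and the overlapping Gaussian peaks $X_{ij}=\exp\{-(\theta_i-t_j)^2\}$, for increasing nodes [8]. Any $n$ columns are independent, so $s$-sparse vectors are identifiable when $2s\le n$.

**Theorem 4.2.** *Let $X$ have positive maximal minors, with $n\ge2$ and $p\ge2n$.*

*(a) For every selector $\hat\beta$, there is a nonzero 2-sparse vector $\beta$ such that $\hat\beta(tX\beta)$ and $\beta$ have disjoint supports for all $t>0$.*

*(b) Let $2s\le n$. There is a continuous initial estimator with $\beta^{(0)}(X\beta)=\beta$ for all $s$-sparse $\beta$. For any such estimator and any $\lambda>0$, the solution of (2) is continuous in $y$. If $\tau_0/\lambda$ is small enough, depending only on $X$ and $s$, it recovers every $s$-sparse vector whose nonzero entries have magnitude at least $a\lambda$.*

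**Proof of Theorem 4.2.** (a) Put $y=\sum_{i=0}^{n-1}(-\epsilon)^ix_{p-i}$. Given $j_1<\dots<j_{n-1}$, let $i$ be the smallest integer such that $p-i$ is not among these indices. The leading term of $\det(x_{j_1},\dots,x_{j_{n-1}},y)$ is $\epsilon^i$ times a positive minor. Thus, for small $\epsilon>0$, the matrix $(X,y)$ also has positive maximal minors. By Cramer's rule, the linear relation among any $n+1$ of its columns has strictly alternating signs.

Hence $\hat\beta(y)$ has a support $J=\{j_1<\dots<j_n\}$, on which its signs alternate. Consider the open orthant of $\mathbb R^J$ with these signs. The set of $b$ in this orthant with $\hat\beta(Xb)=b$ is nonempty and relatively closed. It is also open, because the $n$ nonzero entries persist nearby and no further variable may enter. The identity therefore holds on the whole orthant, and on its closure $\mathcal K$.

If some index $i$ lies below $j_1$ or above $j_n$, alternation shows that $x_i$ or $-x_i$ belongs to $X\mathcal K$. Otherwise, at least $n$ indices lie in the $n-1$ gaps of $J$, so two of them, $i$ and $i'$, share a gap. The relation among the columns $j_1,\dots,j_{n-1},i,i'$ then has alternating signs on $j_1,\dots,j_{n-1}$.

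In both cases, $X\beta=Xb$ for some $b\in\mathcal K$ and some nonzero 2-sparse $\beta$ supported outside $J$. Then $\hat\beta(tX\beta)=tb$ for all $t>0$.

(b) The map $X\beta\mapsto\beta$ is well defined and continuous on the closed set of images of $s$-sparse vectors. Tietze's theorem extends it to $\mathbb R^n$. The objective in (2) is jointly continuous, and strongly convex in $\beta$ locally uniformly in $y$. Since $X$ has full row rank, the minimizer is continuous.

Let $\beta$ be as stated, with support $S$. On $S$, the weights $\omega_j$ vanish, and the gradient of the objective at $\beta$ has entries $d_j=\tau_0\beta_j/(|\beta_j|+\tau_0)$, bounded by $\tau_0$ in magnitude. Outside $S$, the subdifferential in each coordinate is $[-\lambda,\lambda]$. The multiplier $X_S(X_S^tX_S)^{-1}d$ certifies that $\beta$ is optimal as soon as

$$\tau_0\max_{|S|\le s,\ j\notin S}\|(X_S^tX_S)^{-1}X_S^tx_j\|_1\le\lambda.\qquad■$$

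REMARK. — Part (a) applies to every continuous procedure that returns a basic solution of (1), whatever the penalty, the initial estimate and the number of LLA steps. Part (b) assumes an exact initial estimate. It shows that the quadratic term of [13] preserves continuity and the recovery of strong signals together, which no basic solution of an LLA step can do on these designs when $s\ge2$.

## 5. Conclusion

We have examined what the ceiling of $n$ variables implies for continuous estimators that fit noiseless data exactly. On designs with positive maximal minors and $p\ge2n$, it prevents the recovery of all 2-sparse signals. It does not, however, impose the logarithmic sample size of the Lasso: for fixed sparsity, order $\sqrt{\log p}$ observations suffice on suitable designs. Neighborly symmetric fans can thus be superexponentially larger than the corresponding polytopes.

Our selectors are piecewise linear, hence Lipschitz, but we give no bound on their Lipschitz constants or computing time. We have not tried to optimize the power of $s$. It remains open whether the sample size must grow with $p$ at all when recovery is required on every column.
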